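# Neural Collapse under the Cross-Entropy Loss in Every Dimension: Finiteness and Generic Error Bounds

Claude

*Autonomous unpublished manuscript*

## 1 Preliminaries and Main Results

Let $K\ge2$, and let $Y\in\mathbb R^{K\times N}$ be a label matrix whose columns are probability vectors. For a smoothing level $\alpha\in[0,1)$, let $y_j^\alpha$ be the $j$-th column of $Y_\alpha:=(1-\alpha)Y+\frac{\alpha}{K}\mathbf 1\mathbf 1^T$. The cross-entropy (CE) loss is $\mathcal L(z,y):=\log\sum_k e^{z_k}-\langle y,z\rangle$. The unconstrained features model minimizes

$$F(W,H,b):=\frac1N\sum_{j=1}^N\mathcal L(W^Th_j+b,\,y_j^\alpha)+\frac{\lambda_W}{2}\|W\|_F^2+\frac{\lambda_H}{2}\|H\|_F^2 \tag{1}$$

over $W\in\mathbb R^{d\times K}$ and $H\in\mathbb R^{d\times N}$, where $\lambda_W,\lambda_H>0$. The bias $b\in\mathbb R^K$ is either an unpenalized variable or fixed at $0$. In the second case, all terms and conditions involving the bias are to be dropped.

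The function $F$ is invariant under $(W,H,b)\mapsto(OW,OH,b+c\mathbf 1)$ for orthogonal $O$ and $c\in\mathbb R$. *Orbits* always refer to this action. Let $\mathcal X$ be the set of critical points of $F$.

**Definition 1.** *A critical point is* nondegenerate *if the kernel of the Hessian there equals the tangent space of its orbit. Problem (1) satisfies the* error bound *if for every $\zeta\in\mathbb R$ there is a $\kappa>0$ such that*

$$\operatorname{dist}(x,\mathcal X)\le\kappa\|\nabla F(x)\|\quad\text{whenever }F(x)\le\zeta. \tag{2}$$

Bounds of this type yield linear convergence of first-order methods [3]. For neural collapse [4], they were proved in [1, 2] near the global minimizers, for balanced classes and $d\ge K$. Chen, Jiang and Wang [5] reached all critical points for deep linear networks with the squared loss. These proofs start from a formula for the solution set. Under the CE loss, the landscape is known to be benign for $d>K$ [6], and unregularized gradient flow has been analyzed from Hadamard initializations [7]. However, no formula for all critical points is known. When $d<K-1$, as in language modeling and face recognition, even the minimizers are unknown in general and are related to sphere-packing problems [8].

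We prove error bounds without determining the critical points. The results are as follows.

- **Plain CE loss (Theorem 3).** Take $n$ samples per class, one-hot labels, $\alpha=0$ and an unpenalized bias. The error bound holds for every $d$ and $n$, unless $K\sqrt{n\lambda_W\lambda_H}$ lies in a finite set depending only on $K$. Gradient descent with a small enough step then converges linearly from every initialization.
- **Arbitrary labels (Theorem 2).** For imbalanced or soft labels, with or without bias, the same holds for all but finitely many $\alpha$ and, given $\alpha$, all but finitely many values of $\lambda_W\lambda_H$.
- **Finiteness, with no exceptions (Theorem 1).** Every locally Lipschitz semialgebraic model trained with the CE loss makes only finitely many different training predictions at its critical points. This includes ReLU networks on any data set with any weight decay. In particular, $\mathcal X$ is always a finite union of orbits.
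- **Homogeneous networks (Theorem 4).** For bias-free ReLU networks on any data set, and outside exceptions of the kind in Theorem 2, the objective grows quadratically on sublevel sets with the distance to the optimal logits.

The constants and exceptional sets are not explicit, and we do not claim that gradient descent finds a global minimizer. For $\alpha=0$ without bias, or with imbalanced classes, we prove finiteness but not the error bound.

Drusvyatskiy, Ioffe and Lewis [9] obtain finiteness, strict complementarity and quadratic growth for semialgebraic problems after a generic linear perturbation of all variables. Here that would mean perturbing the whole label matrix, which destroys the class structure. We vary at most two scalars and use the transcendence of the exponential in the loss, through Ax's theorem. Améndola and Rodriguez [10] recently used that theorem to show that a Gaussian mixture has finitely many modes.

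**Fact 1** (Ax [11, Theorem 3]). *Let $u_1,\dots,u_k$ be real analytic functions on a ball in $\mathbb R^m$, no nontrivial rational linear combination of which is constant. Then $\mathbb R(u_1,\dots,u_k,e^{u_1},\dots,e^{u_k})$ has transcendence degree over $\mathbb R$ at least $k$ plus the generic rank of the Jacobian of $(u_1,\dots,u_k)$.*

*Definable* means definable in the o-minimal structure $\mathbb R_{\rm an,exp}$. This class contains the semialgebraic sets and the graph of $\exp$, and it is closed under first-order constructions.

**Fact 2** (cf. [12, 13]).
*(i) A definable set is a finite union of definable analytic submanifolds, and definable bijections preserve its dimension. A definable subset of $\mathbb R$ is finite or contains an interval.*
*(ii) A definable family of nonempty sets has a definable selection. A definable map on an analytic manifold is analytic on a dense open subset.*
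*(iii) If a definable subset of $\mathbb R^2$ has empty interior, then all but finitely many of its vertical sections are finite.*

**Fact 3** (cf. [14, Theorem 2.3.9], [15, Theorem 5.8]). *Let $u_1,\dots,u_k$ be locally Lipschitz and semialgebraic, and let $\partial$ denote the Clarke subdifferential. Each $\partial u_a$ has a semialgebraic graph. If $g$ is $C^1$, then $\partial(g\circ u)\subseteq\sum_a \partial_ag(u)\,\partial u_a$. Along any smooth path $\theta(\tau)$, for almost every $\tau$, we have $(u_a\circ\theta)'=\langle\xi,\theta'\rangle$ for all $\xi\in\partial u_a(\theta)$.*

**Notation.** Let $P:=I_K-\frac1K\mathbf 1\mathbf 1^T$ and $\mathcal E:=\{Z\in\mathbb R^{K\times N}:\mathbf 1^TZ=0\}$. The orthogonal projection onto a subspace $\mathcal S$ is $\Pi_{\mathcal S}$. The functions $\exp$ and $\log$ act entrywise, and softmax acts columnwise. On $\mathcal E$, define

$$\varphi(Z):=\sum_j\log\sum_ke^{Z_{kj}},\qquad Q(Z):=\nabla\varphi(Z)=\operatorname{softmax}(Z)-\tfrac1K\mathbf 1\mathbf 1^T,\qquad A(Z):=\nabla^2\varphi(Z).$$

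Both $Q$ and $A$ are rational functions of $\exp Z$, and

$$A(Z)\succ0\ \text{ on }\mathcal E,\qquad Q(0)=0,\qquad A(0)=\tfrac1K\,\mathrm{Id}. \tag{3}$$

With $C:=PY$ and $\beta:=1-\alpha$, every $Z\in\mathbb R^{K\times N}$ satisfies $\sum_j\mathcal L(z_j,y_j^\alpha)=\varphi(PZ)-\beta\langle C,PZ\rangle$.

## 2 Critical Points under the Cross-Entropy Loss

The logits $Z$ enter the optimality conditions both algebraically and through $\exp Z$. We separate these two roles by writing $\exp X$, with an independent variable $X$, for the second. Call a set $\mathcal D\subseteq\mathbb R^m\times\mathcal E\times\mathcal E$ *admissible* if its image under $(t,Z,X)\mapsto(t,Z,\exp X)$ is semialgebraic. For an affine subspace $\mathcal A\subseteq\mathcal E$, let $\mathcal D_{\mathcal A}$ be the part of $\mathcal D$ on which $Z,X\in\mathcal A$.

**Lemma 1.** *Let $\mathcal D$ be admissible. Suppose that $\{t:(t,Z,Z)\in\mathcal D\text{ for some }Z\}$ has nonempty interior in $\mathbb R^m$. Then some affine subspace $\mathcal A\subseteq\mathcal E$ satisfies $\dim\mathcal D_{\mathcal A}\ge\dim\mathcal A+m$.*

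*Proof.* By Fact 2(ii), there is an analytic map $Z(t)$ on a ball such that $(t,Z(t),Z(t))\in\mathcal D$. Fix $t_0$ in the ball. Let $\mathcal S\subseteq\mathcal E$ be the smallest subspace defined over $\mathbb Q$ that contains all differences $Z(t)-Z(t_0)$. Put $s:=\dim\mathcal S$ and $\mathcal A:=Z(t_0)+\mathcal S$.

Choose $s$ matrix entries that form coordinates on $\mathcal S$, and let $z_1(t),\dots,z_s(t)$ be these entries of $Z(t)$. By the minimality of $\mathcal S$, they are $\mathbb Q$-linearly independent modulo constants. Choose real numbers $c_1,\dots,c_m$ successively so that this remains true after appending $c_1t_1,\dots,c_mt_m$. Each choice excludes only countably many values.

The enlarged list has Jacobian rank $m$, so Fact 1 gives transcendence degree at least $s+2m$. Discarding the $m$ functions $e^{c_it_i}$, we find $s+m$ algebraically independent functions among the $t_i$, $z_a$ and $e^{z_a}$.

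Since $\mathcal S$ is rational, $\exp\mathcal A$ is cut out of the positive orthant by binomial equations. Hence $\mathcal D_{\mathcal A}$ is admissible. Project its semialgebraic image onto the $s+m$ coordinates just found. No nonzero polynomial vanishes on this projection, so the projection has nonempty interior. □

**Theorem 1.** *Let $\Omega\subseteq\mathbb R^p$ be open and semialgebraic. Let $\Phi=[\Phi_1,\dots,\Phi_N]:\Omega\to\mathbb R^{K\times N}$ and $r:\Omega\to\mathbb R$ be locally Lipschitz and semialgebraic. For every $Y$ and $\alpha$, the matrix $P\Phi(\theta)$, and hence $\operatorname{softmax}(\Phi(\theta))$, takes only finitely many values on the Clarke critical points of*

$$\theta\mapsto\sum_{j=1}^N\mathcal L(\Phi_j(\theta),y_j^\alpha)+r(\theta).$$

*Proof.* Replace $\Phi$ by $P\Phi$ and put $G(X):=\beta C-Q(X)$. Let $\mathcal D$ be the set of $(Z,X)$ for which some $\theta$ satisfies

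$$Z=\Phi(\theta),\qquad 0\in\partial r(\theta)-\sum_{k,j}G_{kj}(X)\,\partial\Phi_{kj}(\theta). \tag{4}$$

This set is admissible by the Tarski–Seidenberg theorem. By Fact 3, the logits $Z$ of any critical point satisfy $(Z,Z)\in\mathcal D$.

Suppose that $\{Z:(Z,Z)\in\mathcal D\}$ is infinite. By Fact 2(i), the values of some entry $Z_{kj}$ on this set contain an interval. Apply Lemma 1 with $m=1$ after adding the equation $t=Z_{kj}$. This gives an affine subspace $\mathcal A$, with direction space $\mathcal S$ of dimension $s$, and a definable analytic manifold $\mathcal M\subseteq\mathcal D_{\mathcal A}$ with $\dim\mathcal M\ge s+1$.

After shrinking $\mathcal M$, Fact 2(ii) lets us select $\theta$ in (4) so that $\theta$ and $r\circ\theta$ are analytic on $\mathcal M$. Along any smooth path in $\mathcal M$, Fact 3 and (4) give $(r\circ\theta)'=\langle G(X),Z'\rangle$ almost everywhere, and hence everywhere by continuity. Thus the one-form $\langle G(X),dZ\rangle$ is exact on $\mathcal M$. Its exterior derivative vanishes, which means that

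$$\langle A(X)X_1,Z_2\rangle=\langle A(X)X_2,Z_1\rangle \tag{5}$$

for all $(Z_1,X_1)$ and $(Z_2,X_2)$ in the tangent space $\mathcal T\subseteq\mathcal S\times\mathcal S$ of $\mathcal M$ at $(Z,X)$.

By (3), $A(X)$ defines an inner product on $\mathcal S$. For the product inner product on $\mathcal S\times\mathcal S$, equation (5) says that $\mathcal T$ is orthogonal to its image under $(Z_1,X_1)\mapsto(X_1,-Z_1)$. Therefore $2\dim\mathcal T\le2s$, a contradiction. □

Theorem 1 covers ReLU networks with convolutions, max pooling, skip connections, and batch or layer normalization. It is false for the MSE loss. Indeed, in Problem (8) of [1] with $d<K$ and $c:=1-K\sqrt{n\lambda_W\lambda_H}>0$, every rank-$d$ orthogonal projection multiplied by $c$ is an optimal logit matrix.

We return to Problem (1). Rescale $W$ and $H$ by reciprocal factors so that the two penalties agree, and write $U:=[W,H]$. Then $NF$ becomes

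$$f(U,b):=\varphi(Z)-\beta\langle C,Z\rangle+\frac\nu2\|U\|_F^2,\qquad Z:=P(W^TH+b\mathbf 1^T), \tag{6}$$

where $\nu:=N\sqrt{\lambda_W\lambda_H}$. The rescaling preserves orbits and nondegeneracy. We allow any $\beta\in\mathbb R$ in (6). For $R\in\mathcal E$, let $\widehat R:=\begin{bmatrix}0&R\\R^T&0\end{bmatrix}$. With $R=(\beta C-Q(Z))/\nu$, the critical points of $f$ are the solutions of

$$U\widehat R=U\quad(\text{that is, }W=HR^T,\ H=WR),\qquad R\mathbf 1=0. \tag{7}$$

The last equation comes from the bias.

**Corollary 1.** *For all $Y,\alpha,d,\lambda_W,\lambda_H$, the set $\mathcal X$ is a finite union of orbits.*

*Proof.* Suppose that (7) holds for some $R\in\mathcal E$. Then $W\mathbf 1=0$ and $WW^T=WRH^T=HH^T$. With a bias, we also have $H\mathbf 1=0$. Hence $Z$ determines $B:=W^TH$ and $Pb$. Moreover,

$$W^TW=(BB^T)^{1/2},\qquad H^TH=(B^TB)^{1/2}.$$

So $Z$ determines $U^TU$, and therefore the orbit. Now apply Theorem 1. □

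The next lemma is the standard passage from nondegeneracy to linear convergence (cf. [3]).

**Lemma 2.** *Suppose that no row of $Y_\alpha$ is zero and that every critical point of $F$ is nondegenerate. Then the error bound holds. Moreover, for every $\zeta$ there is an $\eta_0>0$ with the following property. If $0<\eta<\eta_0$ and $F(x^0)<\zeta$, then the iterates $x^{k+1}=x^k-\eta\nabla F(x^k)$ converge R-linearly to a critical point. For almost every such $x^0$, the limit is a local minimizer.*

*Proof.* By invariance, we may restrict to $\mathbf 1^Tb=0$. Sublevel sets are then compact. Indeed, the penalties bound $W$ and $H$, and the loss then bounds $\max_kb_k-\min_kb_k$ because every class has positive label mass. By Corollary 1, $\mathcal X$ consists of finitely many compact orbits.

Let $x$ be near an orbit and let $x^*$ be the nearest point of that orbit. Then $x-x^*$ is orthogonal to $\ker\nabla^2F(x^*)$. Taylor's theorem gives

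$$\|\nabla F(x)\|\ge\sigma\|x-x^*\|-O(\|x-x^*\|^2),$$

with $\sigma>0$ uniform over the orbit. This proves (2) near $\mathcal X$. On the rest of a sublevel set, $\|\nabla F\|$ is bounded away from zero, so (2) follows.

Let $\ell$ be a Lipschitz constant of $\nabla F$ on a ball containing the unit neighborhood of $\{F\le\zeta\}$. Choose $\eta_0\le1/\ell$ such that $\eta_0\|\nabla F\|\le1$ on $\{F\le\zeta\}$. Then

$$F(x^{k+1})\le F(x^k)-\tfrac\eta2\|\nabla F(x^k)\|^2. \tag{8}$$

Hence the steps and $\operatorname{dist}(x^k,\mathcal X)$ tend to zero, so the iterates approach a single orbit. Let $v$ be the value of $F$ there. For large $k$, (2) gives $0\le F(x^k)-v\le\frac{\ell\kappa^2}{2}\|\nabla F(x^k)\|^2$. Together with (8), this shows that $F(x^k)-v$ decays geometrically, and so do the step lengths.

Finally, a nondegenerate critical point that is not a local minimizer has a negative Hessian eigenvalue. The gradient step is a local diffeomorphism of $\{F<\zeta\}$ into itself, so such points attract only a null set of initializations [16]. □

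## 3 Cross-Entropy Loss with Label Smoothing

We now let $(\beta,\nu)$ vary. For $\omega=(X,\beta,\nu)\in\mathcal E\times\mathbb R\times(0,\infty)$, let

$$R(\omega):=\frac{\beta C-Q(X)}{\nu}.$$

We will write optimality conditions as $(Z,R(\omega))\in\Lambda$, where $\Lambda\subseteq\mathcal E\times\mathcal E$ has the property

$$\langle Z(\tau),R'(\tau)\rangle=0\quad\text{along every analytic path }(Z(\tau),R(\tau))\text{ in }\Lambda. \tag{9}$$

For a linear subspace $\mathcal S\subseteq\mathcal E$, define $\pi(\omega):=\Pi_{\mathcal S}R(\omega)$ on $\mathcal S\times\mathbb R\times(0,\infty)$. For an analytic submanifold $\Gamma\subseteq\mathcal S$, let $N_J\Gamma$ be its normal space at $J$, taken within $\mathcal S$. Put

$$\mathcal N(\mathcal S,\Gamma):=\{(Z,\omega):X\in\mathcal S,\ \pi(\omega)\in\Gamma,\ Z\in N_{\pi(\omega)}\Gamma\}.$$

The following lemma is the main step. It shows that a property which persists on an open set of parameters survives two deformations: rescaling $Z$ with the softmax held fixed, and moving the softmax to the uniform distribution with $Z$ held fixed.

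**Lemma 3.** *Let $\Lambda$ satisfy (9), and let $\mathcal D$ be a definable set of pairs $(Z,\omega)$ with $(Z,R(\omega))\in\Lambda$. Suppose that $\dim\mathcal D_{\mathcal A}\ge\dim\mathcal A+2$ for some affine subspace $\mathcal A$. Then $\mathcal D$ contains a nonempty relatively open subset $\mathcal M$ of some $\mathcal N(\mathcal S,\Gamma)$. Moreover, every $(Z,\omega_0)\in\mathcal M$ has the following properties.*

*(i) $(tZ,\omega_0)\in\mathcal M$ for all $t$ near $1$.*

*(ii) If a polynomial on $\mathcal E$ vanishes at $R(\omega)$ whenever $(Z,\omega)\in\mathcal M$, then it vanishes at $\pi(\omega_0)$.*

*Proof.* Let $s:=\dim\mathcal A$, and let $\mathcal S$ be the linear span of $\mathcal A$. The derivative of $\pi$ in $X$ is $-\Pi_{\mathcal S}A(X)/\nu$, which is invertible on $\mathcal S$ by (3). So $\pi$ is a submersion with two-dimensional fibers.

Take an analytic manifold $\mathcal M\subseteq\mathcal D_{\mathcal A}$ of dimension at least $s+2$. By the constant rank theorem, we may shrink it so that $(Z,\omega)\mapsto\pi(\omega)$ is a submersion from $\mathcal M$ onto a submanifold $\Gamma\subseteq\mathcal S$. Since $Z\in\mathcal S$, property (9) shows that $Z$ is orthogonal to the tangent space of $\Gamma$ at $\pi(\omega)$. Thus $\mathcal M\subseteq\mathcal N:=\mathcal N(\mathcal S,\Gamma)$.

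The normal bundle of $\Gamma$ has dimension $\dim\mathcal S$, so $\mathcal N$ is a manifold of dimension $\dim\mathcal S+2$. We claim that $\mathcal N\cap\{Z\in\mathcal A\}$ is a manifold of dimension $s+2$. This is immediate if $0\in\mathcal A$. Otherwise, $\dim\mathcal S=s+1$ and $\mathcal A$ is a hyperplane of $\mathcal S$ missing the origin. The condition $Z\in\mathcal A$ then cuts $\mathcal N$ transversally, because $\mathcal N$ is invariant under scaling $Z$. This proves the claim. Comparing dimensions, we conclude that

$$\mathcal M\text{ is open in }\mathcal N\cap\{Z\in\mathcal A\}. \tag{10}$$

Next, we describe the fibers of $\pi$. The map $q:=\Pi_{\mathcal S}Q|_{\mathcal S}$ is the gradient of the strictly convex function $\varphi|_{\mathcal S}$. By [17, Theorem 26.5] and (3), it is an analytic diffeomorphism of $\mathcal S$ onto an open convex set, and $q(0)=0$. Fix $(Z,\omega_0)\in\mathcal M$ and put $J:=\pi(\omega_0)$. Define

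$$X_J(\beta,\nu):=q^{-1}(\beta\,\Pi_{\mathcal S}C-\nu J).$$

This function is analytic on an open convex set $\mathcal O\subseteq\mathbb R^2$ containing $(0,0)$. The fiber $\pi^{-1}(J)$ consists of the points

$$\omega(\beta,\nu):=(X_J(\beta,\nu),\beta,\nu),\qquad(\beta,\nu)\in\mathcal O,\quad\nu>0.$$

By (10), $(Z,\omega(\beta,\nu))\in\mathcal M$ for all $(\beta,\nu)$ in a nonempty open set. Since $\mathcal M\subseteq\mathcal D_{\mathcal A}$, we have $X_J\in\mathcal A$ on that set, and hence on all of $\mathcal O$ by analyticity. In particular, $0=X_J(0,0)\in\mathcal A$. Therefore $\mathcal A=\mathcal S$, and $\mathcal M$ is open in $\mathcal N$. This also proves (i).

A polynomial as in (ii) vanishes at $R(\omega(\beta,\nu))$ on a nonempty open set of parameters, and hence on the convex set $\mathcal O\cap\{\nu>0\}$. Since $A(0)$ is a multiple of the identity, $Q(q^{-1}(D))=D+O(\|D\|_F^2)$ for small $D\in\mathcal S$. Consequently,

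$$R(\omega(0,\nu))=-\frac{Q(q^{-1}(-\nu J))}{\nu}\longrightarrow J\qquad\text{as }\nu\downarrow0.$$

This proves (ii). □

**Proposition 1.** *There is a finite set $\mathcal B\subset\mathbb R$, and for each $\beta\notin\mathcal B$ a finite set $\mathcal V_\beta$, such that every critical point of (6) is nondegenerate whenever $\nu\in(0,\infty)\setminus\mathcal V_\beta$. These sets depend on $Y$ but not on $d$.*

*Proof.* Let $\Lambda\subseteq\mathcal E\times\mathcal E$ be the set of pairs $(W^TH+b\mathbf 1^T,R)$ such that $\mathbf 1^Tb=0$ and (7) holds. By the proof of Corollary 1, $W$ and $H$ have the same column space, and $Z$ determines $U^TU$. So $Z$ determines the row space of $U$, whose dimension we denote by $k(Z)$. Since $k(Z)\le K$, it suffices to take $d=K$ in the definition of $\Lambda$. In particular, $\Lambda$ is semialgebraic. Put

$$m(R):=\dim\ker(I-\widehat R).$$

By (7), $m(R)\ge k(Z)$ on $\Lambda$.

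*Step 1: $\Lambda$ satisfies (9).* Let $R(\tau)$ be differentiable. Suppose that $U_i\widehat R(\tau_i)=U_i$, where $\tau_i\to\tau_0$, $\tau_i\ne\tau_0$ and $U_i\to U_0$. By symmetry of $\widehat R$, we have $U_i(\widehat R(\tau_i)-\widehat R(\tau_0))U_0^T=0$. Dividing by $\tau_i-\tau_0$ and passing to the limit gives

$$U_0\widehat R'(\tau_0)U_0^T=0. \tag{11}$$

Along a path in $\Lambda$, the factors are locally bounded because $\|U\|_F^2=2\langle R,Z\rangle$. Hence (11) holds for some factor $U_0=[W_0,H_0]$ of $Z(\tau_0)$. Taking the trace gives $\langle W_0^TH_0,R'(\tau_0)\rangle=0$. The bias contributes nothing, since $R'\mathbf 1=0$. This proves (9).

*Step 2: generically, $m(R)=k(Z)$ at every critical point.* Consider the admissible set

$$\mathcal D^1:=\{(Z,\omega):(Z,R(\omega))\in\Lambda,\ m(R(\omega))>k(Z)\}.$$

Let $\mathcal P^1$ be the set of $(\beta,\nu)$ for which $\mathcal D^1$ has a point with $X=Z$. Suppose that $\mathcal P^1$ has nonempty interior. Lemmas 1 and 3 then provide $\mathcal S$, $\Gamma$ and $\mathcal M\subseteq\mathcal D^1$.

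For fixed $Z$, both (7) and the inequality $m(R)>k(Z)$ are systems of polynomial equations in $R$. Hence Lemma 3(ii) gives

$$(Z,\pi(\omega))\in\Lambda\quad\text{and}\quad m(\pi(\omega))>k(Z)\qquad\text{for all }(Z,\omega)\in\mathcal M. \tag{12}$$

Choose $(Z,\omega)\in\mathcal M$ minimizing $m(\pi(\omega))$, and put $J:=\pi(\omega)$. The image of $\mathcal M$ in $\Gamma$ is open and $m$ is upper semicontinuous, so $m$ is constant on $\Gamma$ near $J$.

Let $U=[W,H]$ be a factor of $Z$. By (12), there is a nonzero vector $(u,v)\in\ker(I-\widehat J)$ orthogonal to the rows of $U$. Thus $Jv=u$, $J^Tu=v$ and $Wu+Hv=0$. In particular, $u\neq0$. Since $Hv=WJv=Wu$, we also have $Wu=0$. Put $E:=uv^T$.

The kernel of $I-\widehat J$ has constant dimension along $\Gamma$ near $J$, so it varies continuously. Applying (11) to the row vector $(u^T,v^T)$ shows that $E$ is orthogonal to the tangent space of $\Gamma$ at $J$. Hence

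$$\Pi_{\mathcal S}E\in N_J\Gamma. \tag{13}$$

On the other hand, take $Z_1\in N_J\Gamma$ near $Z$. Then $(Z_1,\omega)\in\mathcal M$, so $(Z_1,J)\in\Lambda$ by (12). Let $[W_1,H_1]$ be a factor of $Z_1$. With a bias, $\mathbf 1^Tv=u^TJ\mathbf 1=0$. In both versions of the model, therefore,

$$\langle E,Z_1\rangle=\langle W_1u,H_1v\rangle=\|W_1u\|^2\ge0,$$

with equality at $Z_1=Z$. A linear functional with a local minimum is zero, so $E\perp N_J\Gamma$. Together with (13), this gives $\|\Pi_{\mathcal S}E\|_F^2=\langle E,\Pi_{\mathcal S}E\rangle=0$. But $J\in\mathcal S$ and $\langle E,J\rangle=\|u\|^2>0$, a contradiction. Thus $\mathcal P^1$ has empty interior.

*Step 3: generically, the Hessian has no extra kernel.* Let $(Z,R(\omega))\in\Lambda$ with factor $U$, write $R=R(\omega)$, and assume $m(R)=k(Z)$. For a direction $(V,e)$ with $V=[\dot W,\dot H]$, put $\dot Z:=P(\dot W^TH+W^T\dot H+e\mathbf 1^T)$. Define the quadratic forms

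$$\mathcal H_0(V,e):=\nu\langle V,V(I-\widehat R)\rangle,\qquad\mathcal H_1(V,e):=\langle\dot Z,A(X)\dot Z\rangle,$$

and identify them with symmetric operators. When $X=Z$, their sum is the Hessian of $f$. The tangent space of the orbit is

$$\mathcal T:=\{(SU,c\mathbf 1):S^T=-S,\ c\in\mathbb R\}.$$

We claim that

$$\ker\mathcal H_0\cap\ker\mathcal H_1=\mathcal T. \tag{14}$$

The inclusion $\supseteq$ follows by substitution. Conversely, let $(V,e)$ lie in both kernels. Since $m(R)=k(Z)$, the equation $V\widehat R=V$ gives $V=MU$ for some $M\in\mathbb R^{d\times d}$. Then $\dot Z=0$ reads

$$W^T(M+M^T)H+Pe\mathbf 1^T=0.$$

With a bias, multiplying by $\mathbf 1$ gives $Pe=0$. It follows that $\Pi(M+M^T)\Pi=0$, where $\Pi$ projects onto the common column space of $W$ and $H$. The matrix $S:=M\Pi-\Pi M^T(I-\Pi)$ is then skew-symmetric and satisfies $SU=V$. This proves (14).

Whether $\ker(\mathcal H_0+\mathcal H_1)=\mathcal T$ does not depend on the factor $U$ or on $d$. Indeed, this property is invariant under rotations. Appending a zero row to $U$ adds a decoupled block $\nu(I-\widehat R)$, whose kernel is the row space of $U$, and exactly the same directions are added to $\mathcal T$.

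Let $\mathcal D^2$ be the admissible set of $(Z,\omega)$ such that $(Z,R(\omega))\in\Lambda$, $m(R(\omega))=k(Z)$ and $\ker(\mathcal H_0+\mathcal H_1)\ne\mathcal T$. Define $\mathcal P^2$ from $\mathcal D^2$ as in Step 2, and suppose that it has nonempty interior. By Lemmas 1 and 3(i), there is a pair $(Z,\omega)$ with $(tZ,\omega)\in\mathcal D^2$ for all $t$ near $1$.

A factor of $tZ$ is $\sqrt t\,U$. After substituting $\sqrt t\,e$ for $e$, the corresponding form is $\mathcal H_0+t\mathcal H_1$. Hence the polynomial

$$t\mapsto\det\big((\mathcal H_0+t\mathcal H_1)|_{\mathcal T^\perp}\big)$$

vanishes identically. Taking $t=\mathrm i$, we obtain a nonzero vector $\xi$ in the complexification of $\mathcal T^\perp$ with $(\mathcal H_0+\mathrm i\mathcal H_1)\xi=0$. The imaginary part of $\xi^*(\mathcal H_0+\mathrm i\mathcal H_1)\xi$ is $\xi^*\mathcal H_1\xi$. Since $\mathcal H_1\succeq0$, we get $\mathcal H_1\xi=0$, and then $\mathcal H_0\xi=0$. This contradicts (14), so $\mathcal P^2$ has empty interior.

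Every $(\beta,\nu)$ that admits a degenerate critical point, for any $d$, lies in $\mathcal P^1\cup\mathcal P^2$. Applying Fact 2(iii) to both sets finishes the proof. □

**Theorem 2.** *Fix any label matrix $Y$, and consider Problem (1) with or without bias. For all but finitely many $\alpha\in(0,1)$, there is a finite set of values of $\lambda_W\lambda_H$ outside which the following holds for every $d\ge1$: all critical points are nondegenerate, the error bound holds, and gradient descent converges linearly in the sense of Lemma 2.*

*Proof.* All entries of $Y_\alpha$ are positive. Apply Proposition 1 with $\beta=1-\alpha$, and then Lemma 2. □

## 4 One-Hot Labels with a Bias Term

In this section, $N=nK$, $Y=\mathbf 1_n^T\otimes I_K$, $\alpha=0$, and the bias is a variable. Write $H=[H_1,\dots,H_n]$ with $H_i\in\mathbb R^{d\times K}$, and let

$$\gamma:=K\sqrt{n\lambda_W\lambda_H}=\nu/\sqrt n.$$

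Proposition 1 leaves open whether $\beta=1$ is exceptional. We settle this by showing that, at every critical point, label smoothing can be traded for weight decay. For the simplex solution, this trade is visible in the formulas of Guo et al. [18].

**Proposition 2.** *For all $d$ and $\lambda_W,\lambda_H>0$, every critical point of $F$ is collapsed, self-dual and centered:*

$$H_1=\dots=H_n=\sqrt{\frac{\lambda_W}{n\lambda_H}}\;W,\qquad W\mathbf 1=0.$$

*Every vector $(\dot W,\dot H,e)$ in the kernel of the Hessian at a critical point satisfies the same linear relations.*

*Proof.* We use the scaling (6). At a critical point, $h_j$ minimizes the strongly convex function

$$h\mapsto\mathcal L(W^Th+b,y_j)+\tfrac\nu2\|h\|^2,$$

which depends on $j$ only through its class. So all $H_i$ coincide. Kernel vectors of the Hessian are the solutions of the linearized critical point equations. The linearized equation for $\dot h_j$ has a positive definite coefficient matrix and depends only on the class of $j$. So all $\dot H_i$ coincide as well.

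The substitution $(W,H_1)\mapsto(n^{-1/4}W,n^{1/4}H_1)$ now turns (7) and its linearization into those for $n=1$ and $\nu=\gamma$. It also identifies the tangent spaces of the orbits. We therefore assume $n=1$.

Let $B:=W^TH$, $M:=\operatorname{softmax}(B+b\mathbf 1^T)$ and $G:=I-M$. Then (7) becomes

$$WG=\gamma H,\qquad HG^T=\gamma W,\qquad G\mathbf 1=0. \tag{15}$$

Thus $M$ is doubly stochastic, so $\|M\|\le1$ and $\langle D,DG\rangle\ge0$ for every $D\in\mathbb R^{d\times K}$. Moreover, $\log M=B+b\mathbf 1^T-\mathbf 1a^T$ for some vector $a$. Since $M-M^T$ has zero row and column sums,

$$\langle G^T-G,B\rangle=\langle M-M^T,\log M\rangle=\frac12\sum_{k,l}(M_{kl}-M_{lk})\log\frac{M_{kl}}{M_{lk}}\ge0. \tag{16}$$

By (15), we have $\langle W,WG\rangle=\langle H,HG\rangle=\gamma\langle W,H\rangle$ and $\langle G,B\rangle=\gamma\|W\|_F^2=\gamma\|H\|_F^2$. Together with (16), this gives

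$$0\le\langle W-H,(W-H)G\rangle=2\gamma\langle W,H\rangle-\langle G,B\rangle-\langle G^T,B\rangle\le-\gamma\|W-H\|_F^2.$$

Hence $W=H$. Then $B$ is symmetric, so (16) is an equality and $M=M^T$. Also, $W\mathbf 1=0$ because $G^T\mathbf 1=0$.

Now consider a kernel vector, and let $\dot M$ and $\dot B$ be the derivatives of $M$ and $B$ along it. Linearizing (15) gives

$$\dot WG-W\dot M=\gamma\dot H,\qquad\dot HG-W\dot M^T=\gamma\dot W,\qquad\dot M\mathbf 1=0. \tag{17}$$

We always have $\dot M^T\mathbf 1=0$, so the second equation gives $\dot W\mathbf 1=0$. Put $D:=\dot W-\dot H$. Subtracting the first two equations gives $D(G+\gamma I)=W(\dot M-\dot M^T)$. The matrix $\dot M-\dot M^T$ is skew-symmetric with zero row sums. Therefore,

$$\gamma\|D\|_F^2\le\langle W^TD,\dot M-\dot M^T\rangle=-\langle\dot B,\dot M-\dot M^T\rangle=-\frac12\sum_{k,l}\frac{(\dot M_{kl}-\dot M_{lk})^2}{M_{kl}}\le0,$$

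where the last equality follows by differentiating the formula for $\log M$ and using $M=M^T$. Thus $\dot W=\dot H$. Undoing the rescalings gives the stated relations. □

**Theorem 3.** *For every $K\ge2$ there is a finite set $\mathcal C_K\subset(0,\infty)$ with the following property. Consider Problem (1) with $Y=\mathbf 1_n^T\otimes I_K$, $\alpha=0$ and an unpenalized bias, for any $d,n\ge1$. If*

$$K\sqrt{n\lambda_W\lambda_H}\notin\mathcal C_K,$$

*then all critical points are nondegenerate, the error bound holds, and gradient descent converges linearly in the sense of Lemma 2.*

*Proof.* Apply Proposition 1 to $Y=I_K$ with bias, so that $C=P$. Fix $\delta>0$ with $1+\delta\notin\mathcal B$, and define

$$\mathcal C_K:=\{\gamma>0:\gamma+\delta\in\mathcal V_{1+\delta}\}.$$

By the reduction in the proof of Proposition 2, it suffices to prove nondegeneracy for $n=1$.

Take a critical point of (6) for $(\beta,\nu)=(1,\gamma)$, together with a kernel vector of its Hessian. Change the parameters to $(1+\delta,\gamma+\delta)$. In (15) and (17), this replaces $G$ by $G+\delta P$ and $\gamma$ by $\gamma+\delta$, and it leaves $\dot M$ unchanged. Proposition 2 gives

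$$WP=HP=W=H,\qquad\dot WP=\dot HP=\dot W=\dot H.$$

Since also $P\mathbf 1=0$, both systems continue to hold. So the point is still critical, and the vector is still in the kernel of the Hessian.

If $\gamma\notin\mathcal C_K$, Proposition 1 shows that this vector is tangent to the orbit. Hence the original critical point is nondegenerate, and Lemma 2 applies. □

The set $\mathcal C_K$ cannot be empty. For $\gamma=1$ and $n=1$, every direction with $\dot W=\dot H=\dot WP$ and $e=0$ lies in the kernel of the Hessian of (6) at the origin. At distance $\tau$ along such a direction, the gradient is $O(\tau^2)$. By Corollary 1, the distance to the critical set is of order $\tau$. Thus the error bound fails, and $1\in\mathcal C_K$.

## 5 Homogeneous Networks

Lemma 3 also applies when the features are computed by a network. Let $\Phi:\mathbb R^p\to\mathbb R^{K\times N}$ be continuous and semialgebraic, with $\Phi(t\theta)=t^L\Phi(\theta)$ for all $t\ge0$ and some integer $L\ge2$. The logits of an $L$-layer bias-free ReLU network on any fixed inputs have this form. Consider

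$$F_\Phi(\theta):=\frac1N\sum_{j=1}^N\mathcal L(\Phi_j(\theta),y_j^\alpha)+\frac\lambda2\|\theta\|^2,$$

and let $\mathcal Z^*:=\{P\Phi(\theta):\theta\in\arg\min F_\Phi\}$.

**Theorem 4.** *Fix such a map $\Phi$ and any $Y$. For all but finitely many $\alpha\in(0,1)$ and, given $\alpha$, all but finitely many $\lambda>0$, the following holds. The set $\mathcal Z^*$ is finite, and for every $\zeta$ there is a $\kappa>0$ such that*

$$\operatorname{dist}^2(P\Phi(\theta),\mathcal Z^*)\le\kappa\,\big(F_\Phi(\theta)-\min F_\Phi\big)\quad\text{whenever }F_\Phi(\theta)\le\zeta.$$

*Proof.* On $\mathcal E$, define $\psi(Z):=\min\{\|\theta\|^L:P\Phi(\theta)=Z\}$, with $\min\emptyset=\infty$. This function is semialgebraic, lower semicontinuous and positively homogeneous of degree one. It satisfies $\psi(Z)\ge c\|Z\|_F$ for some $c>0$. Put $\mu:=N\lambda$ and

$$g(Z):=\varphi(Z)-\beta\langle C,Z\rangle+\tfrac\mu2\,\psi(Z)^{2/L}.$$

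Then $NF_\Phi(\theta)\ge g(P\Phi(\theta))$, the two functions have the same minimum value, and $\arg\min g=\mathcal Z^*$. The sublevel sets of $g$ are compact. It therefore suffices to show that $g$ grows quadratically near each of its minimizers.

Suppose first that $0$ is a minimizer. The last two terms of $g$ have a nonnegative sum near $0$. For $L>2$, this follows from $\psi\ge c\|\cdot\|_F$. For $L=2$, it follows from homogeneity, minimality and $\nabla\varphi(0)=0$. Quadratic growth at $0$ then follows from (3).

For nonzero minimizers, let $\Lambda$ be the graph of the Fréchet subdifferential of $\psi$. If $(Z,R)\in\Lambda$, homogeneity gives $\psi(Z)=\langle R,Z\rangle$. Along an analytic path in $\Lambda$, the function $\psi(Z(\tau))$ is therefore analytic, and the subgradient inequality shows that its derivative is $\langle R,Z'\rangle$. Comparing with the product rule proves (9).

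For $Z\ne0$ with $\psi(Z)<\infty$, relate $\mu$ and $\nu$ by

$$\mu=L\nu\,\psi(Z)^{1-2/L}. \tag{18}$$

For $\omega=(X,\beta,\nu)$, define

$$\chi(Z,\omega):=\liminf_{D\to0}\frac{\frac\mu2\big(\psi(Z+D)^{2/L}-\psi(Z)^{2/L}\big)-\langle\beta C-Q(X),D\rangle}{\frac12\langle D,A(X)D\rangle}.$$

Replace $(Z,D)$ by $(tZ,tD)$ with $t>0$, keeping $\omega$ fixed. By (18), the numerator is multiplied by $t$, and the denominator is multiplied by $t^2$. Hence

$$\chi(tZ,\omega)=\chi(Z,\omega)/t. \tag{19}$$

Let $Z\ne0$ minimize $g$, and take $X=Z$. First-order optimality gives $(Z,R(\omega))\in\Lambda$. A second-order expansion of $\varphi$ shows that $\chi(Z,\omega)\ge-1$, and that quadratic growth fails exactly when $\chi(Z,\omega)=-1$.

Let $\mathcal D$ be the set of $(Z,\omega)$ with $Z\neq0$, $(Z,R(\omega))\in\Lambda$ and $\chi(Z,\omega)=-1$. It is admissible whether we use $\nu$ or $\mu$ as the last coordinate, and the bijection (18) preserves $\dim\mathcal D_{\mathcal A}$. Suppose that the definable set of $(\beta,\mu)$ for which quadratic growth fails has nonempty interior. By Lemmas 1 and 3(i), there is a pair $(Z,\omega)$ with $\chi(tZ,\omega)=-1$ for all $t$ near $1$. This contradicts (19). Fact 2(iii) finishes the proof. □
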